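\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\IN}{\mathrm{IN}}
\newcommand{\OUT}{\mathrm{OUT}}
\newcommand{\UND}{\mathrm{UND}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Tn}{\mathcal{T}_n}

\begin{document}
\title{The cost of removing global priorities from an action language model of argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Argumentative dialogues without global priorities}
\institute{}
\maketitle

\begin{abstract}
In the action language model of dialogues due to Munro et al., acceptability is updated after each enunciation. Termination rests on priority rules through which an event on one argument suspends events on all the others. We study what it costs to remove these rules. We consider local transformations, in which all arguments follow the same deterministic synchronous rule and read only the set of signals shown by their attackers. We construct one with eight states per argument. On $n$ arguments it stops in a complete labelling within $5n+1$ steps of the last enunciation, even if enunciations interrupt the updates, and it can reach every complete labelling. It shows a single auxiliary fluent to the attacked arguments. This fluent cannot be hidden: if only labels are visible and interruptions are allowed, then $\Theta(\log n)$ fluents per argument are necessary and sufficient for termination and correctness. Reproducing the exact outcomes of the first transformation of Munro et al.\ by a local one also takes $\Theta(\log n)$ fluents, whatever is visible and even without interruptions.

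\keywords{Abstract Argumentation Framework \and Action Description Language \and Termination \and Memory lower bounds.}
\end{abstract}

\section{Introduction}

An abstract argumentation framework (AAF)~\cite{dung} records which arguments of a dialogue attack which, but not when they were put forward. Munro et al.~\cite{munro24} add this information by translating the framework into an action description language (ADL). Enunciating an argument is an action, and it sets off exogenous events that revise the labels of the arguments already present. They establish three properties. The revision stops (termination), it stops in a complete labelling (correctness), and, for a modified transformation, every complete labelling is the outcome of some dialogue (completeness).

The trigger of each of their events mentions only one argument and its attackers. The scheduling of the events, however, is global. No argument may become rejected while any argument, anywhere in the graph, is about to lose its label. Nobody may speak until all updates have ended. The first requirement is introduced to stop labels from circulating for ever around cycles. It amounts to a supervisor who watches the whole graph, and it makes the time of an event depend on arguments that have no path to it. This is a drawback in a model whose traces are meant to support causal explanations.

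In this paper we ask how far the three properties survive when the supervisor is removed and each argument is given auxiliary fluents instead. We call a transformation \emph{local} if all arguments follow one deterministic rule, in synchronous steps, reading their own fluents and the set of signals shown by their attackers. Our contributions are as follows, where $n$ is the number of arguments.

First, global priorities are unnecessary. We give a local transformation with two auxiliary fluents that is terminating, correct and complete on all frameworks (Theorems~\ref{thm:sound} and~\ref{thm:complete}). It stops in linear time and tolerates \emph{interruptions}, that is, enunciations made while updates are under way. An argument with constant memory cannot count long enough to wait for a cycle to settle. We therefore store the waiting time in the graph, as the distance between two signals that move at different speeds.

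Secondly, this transformation shows as few auxiliary fluents as possible. It makes one of them visible to the attacked arguments. If none is visible, then every local transformation that is terminating and correct under interruptions needs $\frac12\log_2 n-O(1)$ fluents per argument (Theorem~\ref{thm:lower}). The proof builds, from an arbitrary rule with $s$ states, a dialogue with $O(s^2)$ arguments on which the rule fails.

Thirdly, no local transformation of constant size has the same outcomes as the first transformation of~\cite{munro24}. That requires $\frac12\log_2 n-O(1)$ fluents, even if all of them are visible and there are no interruptions (Theorem~\ref{thm:same}). A simple timer matches both lower bounds up to a factor of two (Proposition~\ref{prop:timer}).

\section{Related work}

\subsubsection{Action languages for argumentation.}
The translation into the ADL of Sarmiento et al.~\cite{sarmiento} was given for acyclic graphs in~\cite{munro23} and extended to cyclic ones in~\cite{munro24}. The latter paper observes that its four update events need the global priorities on odd cycles. It does not consider whether other events could do without them. The priorities split an update into a phase that erases labels and a phase that assigns them. These phases correspond to the down-admissible and up-complete operators of Caminada and Pigozzi~\cite{caminada}, and to the two passes of Eichelberger's ternary simulation of circuits~\cite{eichelberger}.

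\subsubsection{Distributed computation of acceptability.}
Baroni and Giacomin~\cite{bg} compute the status of arguments by asynchronous processes that use local information. Baroni, Giacomin and Guida~\cite{bgg} prove that their defeat status problem has no general self-stabilising solution. Self-stabilisation asks for convergence from every initial configuration. Here runs are synchronous, they start from the empty dialogue, and any complete labelling is an acceptable outcome. A negative result must therefore show that a bad configuration is reached by some dialogue. Our positive result depends on this difference, as it is not self-stabilising.

\subsubsection{Networks of weak automata.}
Reading only the set of signals of one's neighbours is the weakest of the models classified by Hella et al.~\cite{hella}. Amnesiac flooding~\cite{hussak} terminates without memory, but on undirected graphs whose nodes can tell their neighbours apart. Finite automata on directed graphs are studied in~\cite{even}, with strong connectivity and bounded degree. Parzych and Daymude~\cite{parzych} prove memory lower bounds for terminating broadcast when an adversary rewires the network at every step, whereas our graph is fixed after the last enunciation. Our construction borrows the refractory states of excitable media~\cite{greenberg} and the signals of different speeds used in cellular automata~\cite{mazoyer}.

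To the best of our knowledge, neither a finite-state local update rule for all attack graphs nor the two lower bounds below have been given before.

\section{Preliminaries}

This section fixes our notation for labellings and recalls the transformation of~\cite{munro24}. All intervals are intervals of integers.

\subsection{Abstract Argumentation Framework (AAF)}

An AAF is a pair $(A,\mathcal R)$ with $A$ finite and $\mathcal R\subseteq A\times A$. We write $y\to x$ when $(y,x)\in\mathcal R$ and call $y$ an attacker of $x$. A \emph{labelling} gives each argument a label $\IN$, $\OUT$ or $\UND$. The first two labels are \emph{decided}. For a set $V$ of labels, let
\[
\nu(V)=\begin{cases}
\OUT&\text{if }\IN\in V,\\
\IN&\text{if }V\subseteq\{\OUT\},\\
\UND&\text{otherwise.}
\end{cases}
\]
The \emph{legal label} of $x$ is $\nu(V)$, where $V$ is the set of labels of its attackers. A labelling is \emph{admissible} if every decided argument has its legal label, and \emph{complete} if every argument does. A labelling \emph{extends} another if it keeps all its decided labels. During a dialogue these notions refer to the arguments that are present.

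\subsection{The Action Language Model}

In~\cite{munro24}, an argument $x$ has a fluent $p_x$ for presence and two fluents $i_x,o_x$ for its label. It is $\IN$ if $i_x$ holds, $\OUT$ if $o_x$ holds and $\UND$ if neither does. The two never hold together. Enunciating $x$ makes it present and $\IN$. Absent arguments have no influence, and present ones are updated by four kinds of exogenous events:
\begin{itemize}
\item $\Delta^1$ removes $i_x$ if some attacker of $x$ is not $\OUT$;
\item $I^1$ removes $o_x$ if no attacker of $x$ is $\IN$;
\item $\Delta^2$ sets $o_x$ if some attacker of $x$ is $\IN$;
\item $I^2$ sets $i_x$ if all attackers of $x$ are $\OUT$.
\end{itemize}
An event is triggered only if it would change its fluent. At each step, all triggered events occur together, except those pre-empted by a priority rule. Rule $R_1$ puts $I^1$ before $I^2$ on the same argument. Rules $R_2$ and $R_3$ put every $I^1$ and every $\Delta^1$ before every $\Delta^2$, whichever arguments they concern. A last global condition (2.d in \cite[Definition~4]{munro24}) forbids enunciations while any event is triggered. A dialogue is thus a sequence of \emph{turns}, each a set of arguments enunciated together.

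We denote this first transformation by $\M$. The modified, ``last enunciated last updated'' transformation adds further global priorities, and a fluent $l_x$ that only the events on $x$ read.

\section{From global priorities to local rules}

We first define the class of transformations under study, and then our construction.

\subsection{Local Transformations}

A valuation of the fluents of a present argument is called its \emph{state}. The part that the attacked arguments may read is its \emph{signal}.

\begin{definition}[local transformation]
A \emph{local transformation} consists of a finite set $Q$ of states, an initial state $q_0$, a label $\lambda(q)$ and a signal $\pi(q)$ for each state, where $\pi(q)$ determines $\lambda(q)$, and two maps $\delta,\varepsilon:Q\times 2^{\pi(Q)}\to Q$. It is \emph{label-reading} if $\pi=\lambda$.
\end{definition}

\begin{definition}[run]
A \emph{scenario} is a finite set $\sigma\subseteq A\times\mathbb Z$ of timed enunciations. An argument $x$ is absent until its first enunciation, at which time its state is $q_0$. Its \emph{view} $V_x(t)$ is the set of signals of its attackers present at time $t$. At each later time its state is
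\[
q_x(t)=\begin{cases}
\varepsilon(q_x(t-1),V_x(t-1))&\text{if }(x,t)\in\sigma,\\
\delta(q_x(t-1),V_x(t-1))&\text{otherwise.}
\end{cases}
\]
The run is \emph{at rest} at time $t$ if $\delta(q_x(t),V_x(t))=q_x(t)$ for every present $x$. It \emph{terminates} if it is at rest at some time from the last enunciation on. The labelling at that time is its \emph{outcome}.
\end{definition}

In the ADL, each triple $(x,q,V)$ with $\delta(q,V)\ne q$ is an exogenous event. Like the triggers of $\M$, its trigger only asks whether some or all attackers satisfy given conditions. Events on the same argument exclude each other, and events on different arguments change different fluents. Hence no priority between exogenous events is needed. A repeated enunciation replaces the update of that argument only. With $k$ auxiliary fluents besides $p_x,i_x,o_x$, there are at most $3\cdot2^k$ states.

Timed scenarios are the original input of the ADL~\cite{sarmiento}. The dialogues of~\cite{munro24} are the \emph{turn-based} ones, in which enunciations occur only when the run is at rest. Other scenarios contain interruptions.

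\begin{definition}[soundness and completeness]
A transformation is \emph{$n$-sound} if, for every AAF with at most $n$ arguments and every scenario, the run terminates and its outcome is a complete labelling. It is \emph{complete} if every complete labelling of every AAF is the outcome of a turn-based dialogue.
\end{definition}

The latter is the second form of completeness of~\cite{munro24}.

\subsection{The Wave Transformation}

The transformation $\W$ sends a wave along the attacks to erase the labels that may be out of date. The front of the wave crosses one attack per step, and its back crosses one attack every two steps. The wave thus widens until it is too wide to re-enter any cycle.

\subsubsection{The fluents.}
Each argument has a visible fluent $f_x$ and a private fluent $g_x$. Its signal consists of its label and $f_x$. We use eight states.
\begin{center}
\setlength{\tabcolsep}{5pt}
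\begin{tabular}{lcccccccc}
\toprule
state&$\st{in}$&$\st{out}$&$\st{und}$&$\st{new}$&$\st A_1$&$\st A_2$&$\st A_3$&$\st{wait}$\\
\midrule
label&IN&OUT&UND&IN&UND&UND&OUT&UND\\
$f_x$&0&0&0&1&1&1&1&0\\
$g_x$&0&0&0&0&0&1&0&1\\
\bottomrule
\end{tabular}
\end{center}
The states $\st{in},\st{out},\st{und}$ are \emph{free} and $\st A_1,\st A_2,\st A_3$ are \emph{active}. An argument is \emph{alerted} if one of its attackers is active. A signal identifies the state, except that $\st A_1$ looks like $\st A_2$ and $\st{wait}$ looks like $\st{und}$.

\subsubsection{The events.}
The initial state is $\st{new}$, and $\delta$ is defined as follows.
\begin{enumerate}
\item A free argument that is alerted moves to $\st A_1$.
\item An argument in $\st{und}$ that is not alerted moves to $\st{out}$ if some attacker is in state $\st{in}$, and to $\st{in}$ if all attackers are in state $\st{out}$.
\item An argument in $\st A_1$ moves to $\st A_2$ if some attacker is in state $\st A_3$.
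\item State $\st A_2$ is followed by $\st A_3$, and $\st A_3$ by $\st{wait}$.
\item An argument in $\st{wait}$ that is not alerted moves to $\st{und}$.
\item An argument in $\st{new}$ moves to $\st{out}$ if it is not alerted and some attacker is in state $\st{in}$. Otherwise it moves to $\st A_2$.
\end{enumerate}
In all other cases the state is kept. Repeating a free argument moves it to $\st A_2$, so that its label is reconsidered. On the other states, $\varepsilon$ agrees with $\delta$.

Rule 3 follows the \emph{first} attacker that finishes, because waiting for all of them could block a cycle for ever. Rule 5 then prevents the remaining active attackers from starting a wave that is too narrow.

\begin{example}
Take the cycle $x\to y\to z\to x$, at rest with all arguments in $\st{und}$, and repeat $x$ at time $0$.
\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{ccccccccc}
\toprule
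$t$&0&1&2&3&4&5&6&7\\
\midrule
$x$&$\st A_2$&$\st A_3$&$\st{wait}$&$\st{wait}$&$\st{wait}$&$\st{wait}$&$\st{wait}$&$\st{und}$\\
$y$&$\st{und}$&$\st A_1$&$\st A_2$&$\st A_3$&$\st{wait}$&$\st{und}$&$\st{und}$&$\st{und}$\\
$z$&$\st{und}$&$\st{und}$&$\st A_1$&$\st A_1$&$\st A_2$&$\st A_3$&$\st{wait}$&$\st{und}$\\
\bottomrule
\end{tabular}
\end{center}
The three arguments are active for two, three and four steps. The front returns to $x$ before $x$ is free, and disappears.
\end{example}

\section{Formal properties}

We first state the properties of $\W$, then the two lower bounds, and finally a matching upper bound. All proofs are in the appendix.

A \emph{spell} of an argument is a maximal interval of times at which it is active. The key property is that late spells are long, in any graph and however the waves overlap.

\begin{lemma}\label{lem:stretch}
In a run of $\W$ whose last enunciation is at time $T$, a spell that starts at time $t\ge T+1$ lasts at least until time $2t-T$.
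\end{lemma}

After time $T+n$, a front can therefore no longer visit the same argument twice.

\begin{theorem}[Termination and correctness]\label{thm:sound}
For every AAF with $n$ arguments and every scenario whose last enunciation is at time $T$, the run of $\W$ is at rest at time $T+5n+1$. All present arguments are then free, and their labelling is complete.
\end{theorem}

Linear time is unavoidable for a local transformation, since attacking the first argument of a path changes the label of the last one.

\begin{theorem}[Completeness]\label{thm:complete}
Every complete labelling of an AAF is the outcome under $\W$ of a turn-based dialogue with at most two turns, in which each argument is enunciated once.
\end{theorem}

\subsubsection{Hiding the auxiliary fluents.}
In~\cite{munro24}, an argument reads only the labels of its attackers. With global priorities this is enough to handle interruptions, and no auxiliary fluent is needed.

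\begin{proposition}\label{prop:M}
Started from any labelling of $n$ arguments, the exogenous events of $\M$ reach a complete labelling within $3n$ steps.
\end{proposition}

Without these priorities, no constant amount of private memory is enough.

\begin{theorem}[Lower bound for label-reading transformations]\label{thm:lower}
There is an absolute constant $c$ such that no label-reading local transformation with $s$ states is $cs^2$-sound. This holds even if only scenarios without repetition, but with interruptions, are considered. Hence an $n$-sound label-reading local transformation has at least $\frac12\log_2n-O(1)$ auxiliary fluents.
\end{theorem}

Nothing is assumed about the labels shown before the run is at rest. A rule may flash labels to send messages, and may react differently each time it sees the same input. The proof neutralises both possibilities. Many time-shifted copies of an argument blur the flashes into one interval, and a team of copies with different histories reacts in the same way every time. A pulse can then be regenerated exactly, and sent round a ring for ever.

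\subsubsection{Keeping the same outcomes.}
Under $\W$, a newcomer yields to an attacker that is already accepted, so $\W$ and $\M$ may select different complete labellings. Some such difference is unavoidable.

\begin{theorem}[Lower bound for simulating $\M$]\label{thm:same}
Let $n\ge10$. Suppose that a local transformation with $s$ states terminates with the same outcome as $\M$ on every turn-based dialogue without repetition on at most $n$ arguments. Then $s>\sqrt{n-6}-2$, whatever its signals are.
\end{theorem}

\subsubsection{A matching upper bound.}
Let $\Tn$ be the label-reading transformation with states $\st{in},\st{out},\st{und}_0,\dots,\st{und}_n$, labelled as their names indicate. Every enunciation leads to $\st{in}$. A decided argument whose label is not legal moves to $\st{und}_0$. An argument in $\st{und}_k$ moves to $\st{und}_0$ if its legal label is $\UND$. Otherwise it moves to $\st{und}_{k+1}$ if $k<n$, and takes its legal label if $k=n$.

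\begin{proposition}\label{prop:timer}
The transformation $\Tn$ uses $\lceil\log_2(n+1)\rceil$ auxiliary fluents and is $n$-sound. It has the same outcome as $\M$ on every turn-based dialogue on at most $n$ arguments.
\end{proposition}

The optimal number of fluents is therefore $\Theta(\log n)$ in both Theorem~\ref{thm:lower} and Theorem~\ref{thm:same}.

\section{Conclusion}

Termination, correctness and completeness do not depend on global priorities. Eight states per argument give all three, in linear time and without making the speakers wait. When interruptions are allowed, one visible auxiliary fluent separates constant from logarithmic memory among local transformations. The particular outcomes of $\M$ need logarithmic memory in any case.

Two questions remain open. The proof of Theorem~\ref{thm:lower} uses interruptions to obtain exact time shifts, and we do not know whether a finite label-reading transformation can be terminating and correct on all turn-based dialogues. Also, in both lower bounds the least number of states is only located between order $\sqrt n$ and order $n$.

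\begin{thebibliography}{99}

\bibitem{bg} Baroni, P., Giacomin, M.: Argumentation through a distributed self-stabilizing approach. J. Exp. Theor. Artif. Intell. \textbf{14}(4), 273--301 (2002)

\bibitem{bgg} Baroni, P., Giacomin, M., Guida, G.: Self-stabilizing defeat status computation: dealing with conflict management in multi-agent systems. Artif. Intell. \textbf{165}(2), 187--259 (2005)

\bibitem{caminada} Caminada, M., Pigozzi, G.: On judgment aggregation in abstract argumentation. Auton. Agents Multi-Agent Syst. \textbf{22}(1), 64--102 (2011)

\bibitem{dung} Dung, P.M.: On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. Artif. Intell. \textbf{77}(2), 321--357 (1995)

\bibitem{eichelberger} Eichelberger, E.B.: Hazard detection in combinational and sequential switching circuits. IBM J. Res. Dev. \textbf{9}(2), 90--99 (1965)

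\bibitem{even} Even, S., Litman, A., Winkler, P.: Computing with snakes in directed networks of automata. J. Algorithms \textbf{24}(1), 158--170 (1997)

\bibitem{greenberg} Greenberg, J.M., Hastings, S.P.: Spatial patterns for discrete models of diffusion in excitable media. SIAM J. Appl. Math. \textbf{34}(3), 515--523 (1978)

\bibitem{hella} Hella, L., J\"arvisalo, M., Kuusisto, A., Laurinharju, J., Lempi\"ainen, T., Luosto, K., Suomela, J., Virtema, J.: Weak models of distributed computing, with connections to modal logic. Distrib. Comput. \textbf{28}(1), 31--53 (2015)

\bibitem{hussak} Hussak, W., Trehan, A.: On the termination of a flooding process. arXiv:1907.07078 (2019)

\bibitem{mazoyer} Mazoyer, J., Terrier, V.: Signals in one-dimensional cellular automata. Theor. Comput. Sci. \textbf{217}(1), 53--80 (1999)

\bibitem{munro23} Munro, Y., Sarmiento, C., Bloch, I., Bourgne, G., Lesot, M.J.: Integrating temporality and causality into acyclic argumentation frameworks using a transition system. arXiv:2303.09197 (2023)

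\bibitem{munro24} Munro, Y., Sarmiento, C., Bloch, I., Bourgne, G., Pelachaud, C., Lesot, M.J.: An action language-based formalisation of an abstract argumentation framework. arXiv:2409.19625 (2024)

\bibitem{parzych} Parzych, G., Daymude, J.J.: Memory lower bounds and impossibility results for anonymous dynamic broadcast. arXiv:2407.09714 (2024)

\bibitem{sarmiento} Sarmiento, C., Bourgne, G., Inoue, K., Ganascia, J.G.: Action languages based actual causality in decision making contexts. In: PRIMA 2022. Springer (2022)

\end{thebibliography}

\section*{Appendix}

\subsection*{A\quad The wave transformation}

Every transition that ends in a free state, including keeping one, requires the argument not to be alerted. Hence:
\begin{itemize}
\item[(F)] If $x$ is free at time $t$, then no attacker of $x$ is active at time $t-1$.
\end{itemize}
A spell that starts in $\st A_2$ does so at the time of an enunciation or one step later, so at time $T+1$ at the latest. Every other spell starts in $\st A_1$, and we call it \emph{induced}. A finite spell ends with $\st A_2,\st A_3$, so every spell contains at least two times.

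Suppose that an induced spell of $x$ starts at time $t$. Then $x$ is free and alerted at $t-1$, and by (F) none of its attackers is active at $t-2$. This has two consequences.
\begin{itemize}
\item[(P1)] Some attacker of $x$ starts a spell at time $t-1$. We call that spell a \emph{parent}.
\item[(P2)] Every spell of an attacker of $x$ that contains a time $\ge t-1$ starts at a time $\ge t-1$.
\end{itemize}

\begin{proof}[of Lemma~\ref{lem:stretch}]
There is nothing to prove for an infinite spell. For a spell $[t,e]$ of $x$ with $t\ge T+1$, we show $e\ge2t-T$ by induction on $e$. If $t=T+1$, then $e\ge t+1=2t-T$.

Otherwise the spell is induced. Then $x$ is in $\st A_1$ at time $e-2\ge t$ and in $\st A_2$ at time $e-1$. So some attacker is in $\st A_3$ at time $e-2$, and its spell ends there. By (P2), that spell starts at a time $t'\ge t-1\ge T+1$. The induction hypothesis gives $e-2\ge2t'-T\ge2t-2-T$. \qed
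\end{proof}

\begin{proof}[of Theorem~\ref{thm:sound}]
\emph{No spell starts at a time $\ge T+2n$.} Otherwise, following parents gives a spell starting at each of the times $T+n,\dots,T+2n$. Two of these $n+1$ spells belong to the same argument. Let them start at $t_1<t_2\le t_1+n$. By Lemma~\ref{lem:stretch}, the first lasts at least until $2t_1-T\ge t_1+n\ge t_2$. This is impossible, as distinct spells of an argument are disjoint.

\emph{Whenever some argument is active, some argument is in $\st A_2$ or $\st A_3$.} Among the arguments active at time $t$, let $x$ be one whose current spell started first, say at $t_0$. Suppose that $x$ is in $\st A_1$ at time $t$, and hence throughout $[t_0,t]$. A parent of its spell starts at $t_0-1$. By the choice of $x$, this parent ends at some time $e<t$, and $e\ge t_0$ because a spell contains two times. So an attacker of $x$ is in $\st A_3$ at time $e$, and $x$ is in $\st A_2$ at time $e+1\le t$, a contradiction.

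\emph{Termination.} From time $T+2n$ on, the number of active arguments therefore drops at least once every two steps until it is zero. None is active from time $T+4n$ on, and none is in $\st{new}$ after time $T$. So all present arguments are free from time $T+4n+1$ on. After that only rule 2 applies, at most once per argument, and the run is at rest at time $T+5n+1$.

\emph{Correctness.} We prove two invariants by induction on $t$.
\begin{itemize}
\item[(i)] If $x$ is in state $\st{out}$ at time $t$, then some attacker is in state $\st{in}$ at time $t-1$.
\item[(ii)] If $x$ is in state $\st{in}$ at time $t$, then at time $t-1$ every attacker is absent, in $\st{new}$ or in $\st{out}$.
\end{itemize}
Both follow from rules 2 and 6 when $x$ has just entered the state. Suppose that $x$ was already in it at time $t-1$. By (F), no attacker is active at $t-1$. For (i), some attacker was in state $\st{in}$ at $t-2$. It can leave this state only for an active one, so it is still there at $t-1$. For (ii), an attacker that was absent, in $\st{new}$ or in $\st{out}$ at $t-2$ is absent, in $\st{new}$, in $\st{out}$ or active at $t-1$, and the last case is excluded.

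In the final configuration all present arguments are free. By (i) and (ii), the decided ones have their legal label. So do the undecided ones, since rule 2 does not apply. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:complete}]
Let $L$ be a complete labelling, and let $I,O,U$ be its sets of $\IN$, $\OUT$ and $\UND$ arguments. We enunciate $I\cup U$ and then $O$, omitting an empty turn.

Within $I\cup U$, the members of $I$ have no attacker, so by Theorem~\ref{thm:sound} they end the first turn in state $\st{in}$. Each member of $U$ has at least one present attacker, and all its present attackers are in $U$. It can therefore enter $\st{in}$ or $\st{out}$ only after some member of $U$ has done so. Hence none ever does, and all end the turn in $\st{und}$.

In the second turn nobody is alerted. Each member of $O$ has an attacker in $I$ and moves from $\st{new}$ to $\st{out}$. The members of $I$ keep their state. So do those of $U$, each of which has an attacker in $\st{und}$ and none in state $\st{in}$. The run is then at rest with labelling $L$. \qed
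\end{proof}

\subsection*{B\quad Proof of Theorem~\ref{thm:lower}}

Fix a label-reading local transformation with $s$ states, and write $\delta_V=\delta(\cdot,V)$. Every framework below has $O(s^2)$ arguments, with an absolute constant, and each argument is enunciated once. Let $c$ exceed all these constants. We assume that the transformation is $cs^2$-sound on scenarios without repetition, and we construct a run that does not terminate. Put $p=10s$.

\begin{lemma}\label{lem:settle}
Suppose that, in one of these runs, an argument is present at time $t$ and has the same view $V$ at all times $\ge t$. Then its state at time $t+s$ is a fixed point of $\delta_V$ with label $\nu(V)$.
\end{lemma}

\begin{proof}
Its states form an orbit of $\delta_V$, which is eventually constant by termination. There are $s$ states, so the fixed point is reached within $s$ steps. Its label is $\nu(V)$ because the outcome is complete. \qed
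\end{proof}

\subsubsection{Step 1: constants and drivers.}
We use three arguments $z,o,u$ whose only incoming attacks are $z\to o$ and $u\to u$. They are enunciated so early that $o$ is $\OUT$ and $u$ is $\UND$ at all the times considered below.

The \emph{driver} $d_\tau$ is enunciated at time $\tau$. Its only attacker is an unattacked argument enunciated at time $\tau+s$. Lemma~\ref{lem:settle}, applied to an isolated argument, shows that $\delta_\emptyset^s(q_0)$ is a fixed point of $\delta_\emptyset$ with label $\IN$. So $d_\tau$ is $\IN$ at time $\tau+s$, its attacker is $\IN$ from time $\tau+2s$ on, and $d_\tau$ is $\OUT$ from time $\tau+3s$ on. The times at which $d_\tau$ is $\IN$ thus form a set $\tau+Z$, where $\emptyset\ne Z\subseteq[0,3s)$ does not depend on $\tau$.

Let $[\alpha,\beta]$ contain at least $6s$ times, and take the drivers with $\alpha-\min Z\le\tau\le\beta-\max Z$. None of them is $\IN$ outside $[\alpha,\beta]$. Put $\omega=\max Z-\min Z<3s$. One of them is $\IN$ at each time of $[\alpha,\beta-\omega]$ and at each time of $[\alpha+\omega,\beta]$, hence at each time of $[\alpha,\beta]$. To obtain the interval $[\alpha,\infty)$ in the same way, take the drivers for $[\alpha,\alpha+6s)$ and an unattacked argument enunciated at time $\alpha$.

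One driver may attack many arguments. In each framework below, $\tau$ ranges over $O(s^2)$ values and there are $O(s)$ infinite intervals. So all the drivers together take $O(s^2)$ arguments.

\subsubsection{Step 2: listeners.}
A \emph{listener} is an argument whose attackers include $o$ and $u$. If some attacker is $\IN$, the listener is \emph{covered} and its view is $B=\{\IN,\OUT,\UND\}$. Otherwise its view is $G=\{\OUT,\UND\}$. A \emph{gap} is a stretch of exactly $s$ uncovered times. Gaps will be separated by at least $9s$ covered times, so drivers can produce them.

Define $e_0=\delta_B^s(q_0)$ and $e_{m+1}=\delta_B^s(\delta_G^s(e_m))$. We claim that, for every $m$:
\begin{itemize}
\item $e_m$ is a fixed point of $\delta_B$ with label $\OUT$;
\item $\delta_G^s(e_m)$ is a fixed point of $\delta_G$ with label $\UND$.
\end{itemize}
All values of the sequence occur for $m<s$, and for these we use induction on $m$. Enunciate a listener at time $-s$, and use drivers to cover it except for $m$ gaps starting at $0,p,\dots,(m-1)p$. From time $mp$ on, either cover it for ever or leave it uncovered for ever. Lemma~\ref{lem:settle} gives the first statement in the first run and the second statement in the second.

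The sequence $(e_m)$ is an orbit of a map on $s$ states. So any $s$ consecutive terms with indices at least $s$ form the same set $C$. A \emph{team} is a set of $s$ arguments with the same attackers. A team of listeners is \emph{mature} if the set of its states is $C$. To make a team mature, give it $2s$ gaps, and enunciate one member $s$ steps before each of the first $s$ of them.

A mature team is unchanged while it is covered, and all its members are $\OUT$. If it has a gap starting at time $0$, then all members are $\UND$ at time $s$, and the team is mature again at time $2s$. For $X\in\{\IN,\UND\}$, let $Z_X\subseteq(0,2s)$ be the set of times in this response at which some member has label $X$. These sets are the same for every gap of every mature team, and $s\in Z_{\UND}$.

\subsubsection{Step 3: relays.}
A \emph{relay} is attacked by $o$ and by $7s$ mature teams of listeners, numbered $j=0,\dots,7s-1$. Team $j$ has gaps starting at the times congruent to $j$ modulo $p$. The view $w(t)$ of the relay then has period $p$. It always contains $\OUT$, and for $0\le t<p$ and $X\in\{\IN,\UND\}$,
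\[
X\in w(t)\iff t\in Z_X+[0,7s).
\]
The set on the right lies in $(0,9s)$, and it contains $[2s,7s]$ unless it is empty. So $w(t)=\{\OUT\}$ on $[9s,p]$, while on $[2s,7s]$ the view is a constant set $H$ that contains $\UND$.

Consider an argument that is enunciated at time $-s$ and has the views $w(t)$. Let $r_m$ be its state at time $mp$. The sequence $(r_m)$ is again an orbit of a map on $s$ states.

\begin{lemma}\label{lem:relay}
For every $m\ge0$, this argument is $\IN$ at time $mp$, and is not $\IN$ at any time of $mp+[3s,7s]$.
\end{lemma}

\begin{proof}
It is enough to treat $m<s$. Take one relay and its $7s$ teams. The teams are made mature before time $-s$, and all their gaps are produced by drivers.

For the first statement, omit all gaps that start at time $mp$ or later. The view of the relay is unchanged before time $mp$, and equals $\{\OUT\}$ from time $mp-s$ on. By Lemma~\ref{lem:settle}, $r_m$ has label $\IN$.

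For the second statement, measure time from $mp$, and change the run in three ways. Omit all gaps that start at time $p$ or later. Leave team $7s-1$ uncovered for ever from time $7s-1$ on. If $\IN\in H$, give the relay an additional unattacked attacker, enunciated at time $2s$.

Team $7s-1$ behaves as before until time $8s-1$, and is $\UND$ from then on. The additional attacker exists only when $H$ contains all three labels. So the view of the relay is unchanged up to time $7s$.

We check that this view equals $H$ at every time $t\ge2s$. It contains $\OUT$. It contains $\UND$, which is shown by team $t-s$ if $t\le8s-1$ and by team $7s-1$ afterwards. If $\IN\in H$, the additional attacker is $\IN$ from time $3s$ on. If $\IN\notin H$, then $Z_{\IN}=\emptyset$ and no attacker is $\IN$ at time $t$.

By Lemma~\ref{lem:settle}, the state at time $3s$ is a fixed point of $\delta_H$ with label $\nu(H)\ne\IN$. The original run has the same state at time $3s$ and keeps it until time $7s$. \qed
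\end{proof}

Call a team of relays \emph{mature} if, at a multiple of $p$, its states are $s$ consecutive terms $r_m$ with $m\ge s$. As in Step 2, this set of states does not depend on the terms chosen. From then on, the set of labels shown by the team has period $p$. Let $Y\subseteq\mathbb Z$ be the $p$-periodic set of times at which no member is $\IN$.

By Lemma~\ref{lem:relay}, $0\notin Y$ and $[3s,7s]\subseteq Y$. Let $[a,b)$ be the maximal interval of $Y$ that contains $[3s,7s]$. Every other maximal interval of $Y$ in $(0,p)$ has fewer than $3s$ elements. The interval $[t+a,t+b-s]$ has more than $3s$ elements. It is therefore contained in $Y$ exactly when it is contained in a translate of $[a,b)$ by a multiple of $p$. This gives
\begin{equation}\label{eq:regen}
t+d\in Y\ \text{ for all } d\in[a,b-s]
\quad\iff\quad t\bmod p\in[0,s).
\end{equation}
Thus suitably shifted teams of relays reproduce the gaps that drive them.

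\subsubsection{Step 4: closing the ring.}
For each $j\in[0,p)$, take two teams of listeners $E_j,E'_j$ and a team of relays $F_j$. Indices are read modulo $p$. Besides the attacks from $o$, $u$ and the drivers, we put the following attacks, from every member of one team to every member of the other:
\[
E_{j+d}\to F_j,\quad E'_{j+d}\to F_j\quad(0\le d<7s),
\qquad
F_{j-d}\to E_j\quad(a\le d\le b-s).
\]
The teams $E'_j$ serve to make the relays mature, after which the teams $E_j$ take over. Let $T_1=2sp$ and $T_2=T_1+(2s+1)p$. The scenario is as follows.
\begin{itemize}
\item The members of $E_j$, and those of $E'_j$, are enunciated at the times $j+mp-s$ for $0\le m<s$.
\item Drivers cover $E'_j$ on $[j-9s,\infty)$, except for gaps starting at the times $j+mp\in[0,T_2)$.
\item Drivers cover $E_j$ on $[j-9s,T_2+j)$, except for gaps starting at the times $j+mp\in[0,T_1)$. They do not cover it afterwards.
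\item The members of $F_j$ are enunciated at the times $T_1+j+mp-s$ for $1\le m\le s$.
\end{itemize}
There are $30s^2$ team members and $O(s^2)$ other arguments.

The first relay appears at time $T_1+9s$. Until then only the drivers cover the listeners, so each team of listeners is mature after its first $2s$ gaps. These are the gaps that start before $T_1$, and the responses to them are over by time $T_1+2s$. Moreover, for each $t\in[T_1,T_2)$, the mature team $E'_{t\bmod p}$ has a gap starting at $t$.

We prove the following by induction on $t\ge T_1+s$:
\begin{equation}\label{eq:claim}
E_j\text{ is uncovered at time }t
\iff t\ge T_2+j\ \text{ and }\ (t-j)\bmod p\in[0,s).
\end{equation}
For $t<T_2+j$, the drivers ensure this. Let $t\ge T_2+j$, and assume \eqref{eq:claim} for all teams at all earlier times.

Then, at each time $t_0\in[T_1,t)$, exactly one of the two teams of listeners with index $t_0\bmod p$ starts a gap. It is the primed team if $t_0<T_2$ and the other one if $t_0\ge T_2$. In both cases the team is mature, and outside its responses to gaps it shows only $\OUT$. Hence, for every $i$, each member of $F_i$ has had the view $w(t'-i)$ at every time $t'<t$ since its enunciation.

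At time $T_1+i+2sp<T_2$, the states of $F_i$ are therefore $r_s,\dots,r_{2s-1}$. So $F_i$ is a mature team of relays, shifted in time by $i$. It has no $\IN$ member at time $t$ exactly when $t-i\in Y$. No driver of $E_j$ is $\IN$ at time $t$. Thus $E_j$ is uncovered exactly when $t-j+d\in Y$ for all $d\in[a,b-s]$. By \eqref{eq:regen}, this proves \eqref{eq:claim}.

The team $E_0$ consequently has infinitely many gaps, and its members are $\OUT$ and $\UND$ infinitely often. The scenario is finite, so this contradicts termination.

Finally, an $n$-sound transformation with $k$ auxiliary fluents satisfies $3\cdot2^k\ge s>\sqrt{n/c}$, which gives the bound on $k$. \qed

\subsection*{C\quad The outcomes of $\M$}

An argument \emph{falls} at time $t$ if it is decided at time $t-1$ and $\UND$ at time $t$. A \emph{growth step} gives their legal label to some undecided arguments whose legal label is decided. The next lemma is the standard up-complete construction~\cite{caminada}.

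\begin{lemma}\label{lem:growth}
Growth steps from an admissible labelling $K$ preserve admissibility. If they lead to a complete labelling, it is the least complete labelling that extends $K$.
\end{lemma}

\begin{proof}
A decided legal label stays legal when the labelling is extended. This gives admissibility. It also shows, by induction on the steps, that every complete labelling extending $K$ extends each labelling obtained. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:M}]
Suppose that the labelling is not admissible. Then every decided argument with an illegal label falls, and by $R_2$ and $R_3$ no argument becomes $\OUT$. The only other possible change is from $\UND$ to $\IN$, because of $R_1$.

As long as this lasts, an argument that has fallen from $\IN$ keeps an attacker that is not $\OUT$, and so stays $\UND$. Each argument thus falls at most once from $\OUT$ and once from $\IN$. The labelling is therefore admissible within $2n$ steps.

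From an admissible labelling, $\M$ performs growth steps until the labelling is complete. There are at most $n$ of them. \qed
\end{proof}

We now describe one turn of $\M$. Start from a complete labelling, and let $K_0$ be obtained by making the enunciated arguments present and $\IN$. Obtain $K_{j+1}$ from $K_j$ by making $\UND$ every decided argument whose label is not legal. On at most $n$ arguments, this sequence becomes constant within $n$ steps, at an admissible labelling $K$.

\begin{lemma}\label{lem:turn}
The outcome of the turn under $\M$ is the least complete labelling that extends $K$.
\end{lemma}

\begin{proof}
An argument that is not $\IN$ in $K_j$ either was present and not $\IN$ before the turn, or has fallen from $\IN$. In both cases it had an attacker that was not $\OUT$, and no argument has become $\OUT$ since. So $I^2$ is not triggered in $K_j$. While $K_j$ is not admissible, $\Delta^2$ is pre-empted. Hence $\M$ follows the sequence $(K_j)$ until it reaches $K$, and Lemma~\ref{lem:growth} applies. \qed
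\end{proof}

\begin{proof}[of Theorem~\ref{thm:same}]
Let $k$ be the largest odd number with $k\le n-9$. Consider the framework on $k+9$ arguments with the attacks
\[
x\to v\to y\to h,\qquad x'\to c_1\to\dots\to c_k\to h,
\]
\[
h\to r,\qquad r\to e,\qquad e\to r,\qquad z'\to z\to e.
\]
In the first turn, enunciate all arguments except $x,x',z'$. The complete labelling is unique. In it, $v,c_k,z,r$ are $\IN$ and $y,h,e$ are $\OUT$. In the second turn, enunciate $z'$. Under $\M$ this makes $z$ $\OUT$, while $r$ stays $\IN$ and $e$ stays $\OUT$. We compare two continuations, using Lemma~\ref{lem:turn}.
\begin{itemize}
\item In $D_1$, the arguments $x$ and $x'$ are enunciated in one turn. Both $y$ and $c_k$ fall, and then so do $h$, $r$ and $e$. Growth makes $h$ $\OUT$ again, but leaves $r$ and $e$ undecided.
\item In $D_2$, the argument $x$ is enunciated in one turn and $x'$ in the next. Then $h$ is kept $\OUT$ by $c_k$ in the first of these turns and by $y$ in the second. So $r$ stays $\IN$.
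\end{itemize}

Now run the local transformation, with $x$ enunciated at time $0$, and suppose that $k\ge s^2+4s$. Let $S=\{x,v,y,h,r,e\}$. The only attackers of $S$ from outside are $c_k$ and $z$, and the state of $z$ no longer changes.

Consider the third turn of $D_2$, during which $c_k$ is also constant. A deterministic system with $N$ states and constant input that eventually stops does so within $N$ steps. Hence $x,v,y,h$ are constant from the times $s,2s,3s,4s$ respectively, and the pair $(r,e)$ is constant from time $4s+s^2\le k$. Let $\Gamma$ be the resulting configuration of $S$.

In $D_1$, the state of $c_k$ is unchanged at all times before $k$. So $S$ is in configuration $\Gamma$ at time $k$. In $D_2$, let $x'$ be enunciated at time $t'$. For the same reason, $S$ is in configuration $\Gamma$ at time $t'+k$.

The path $x',c_1,\dots,c_k$ has no attacker from outside. So for every $t\ge0$, the state of $c_k$ at time $t$ in $D_1$ equals its state at time $t'+t$ in $D_2$. Therefore $S$ evolves from $\Gamma$ in the same way in both runs, and $r$ has the same final label in both. This contradicts the outcomes of $\M$.

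Hence $s^2+4s>k\ge n-10$, that is, $(s+2)^2>n-6$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:timer}]
The auxiliary fluents store the index of $\st{und}_k$, so $\lceil\log_2(n+1)\rceil$ of them suffice.

\emph{Soundness.} Let $T$ be the time of the last enunciation, and suppose that $x$ falls at time $t\ge T+2$. Its decided label at time $t-1$ was produced by $\delta$, so it equals $\nu(V_x(t-2))$. It differs from $\nu(V_x(t-1))$. Nothing is enunciated at time $t-1$, so some attacker lost a decided label, and thus fell, at that time.

A fall at a time $\ge T+n+1$ would therefore give falls at $n+1$ consecutive times after $T$. Two of them would concern the same argument. This is impossible, since an argument that falls after $T$ is undecided at $n+1$ consecutive times or more.

So the labels are eventually constant, and the decided ones are then legal. An undecided argument with a decided legal label would change its label within $n+1$ steps. Hence the labelling is complete, all counters return to $0$, and the run is at rest.

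\emph{Outcomes.} We use induction on the turns. At rest, every undecided argument is in $\st{und}_0$. After a turn at time $T$, no undecided argument can therefore become decided before time $T+n+1$. The labellings at times $T,\dots,T+n$ are thus $K_0,\dots,K_n=K$. From then on the labels change only by growth steps, and they end in a complete labelling. By Lemmas~\ref{lem:growth} and~\ref{lem:turn}, this is the outcome of $\M$. \qed
\end{proof}

\end{document}
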